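# Sharp Limits of Coarse Levels in Multilevel Rare Event Estimation for Short Correlation Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel subset simulation passes part of a rare event to models which do not resolve the random medium. We determine how large this part can be. We consider the outflow of a lognormal flow cell in dimension $d\ge2$ and a one-dimensional diffusion problem. The covariance is separable exponential, the variance is fixed, and the correlation length $\lambda$ tends to zero. The failure probability $P_F$ is small, but at least a fixed power of $\lambda$. A coarse model may be any function of $c\lambda^{-d}$ adaptively chosen linear measurements of the log-permeability, with $c$ small. We prove that asymptotically no such model predicts failure better than one weighted spatial mean, whose limiting correlation $r$ with the log-response is strictly less than one. Up to arbitrarily small errors in the exponents, a coarse domain containing a fixed fraction of the failure domain has probability at least $P_F^{r^2}$, and importance sampling with a coarse likelihood ratio has relative second moment at least $P_F^{-2(1-r^2)/(2-r^2)}$. For approximately nested domains and independent sampling, coarse levels reduce the number of resolved samples asymptotically by at most the factor $(1-r^2)^{-2}$. All three bounds are attained.

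**Keywords:** subset simulation, nestedness, lower bounds, adaptive information, random porous media, stochastic homogenisation

**Mathematics Subject Classification:** 65C05, 65Y20, 60G15, 35B27, 35R60

## 1 Introduction

Reliability analyses of subsurface flows involve two small parameters, the failure probability $P_F$ and the correlation length $\lambda$ of the permeability. Subset simulation [1] handles the first by means of about $\log(1/P_F)$ nested intermediate failure domains. The second makes each sample expensive, since a model which resolves the medium has at least of order $\lambda^{-d}$ inputs.

Ullmann and Papaioannou [20] proposed to define the early failure domains by coarse models. These domains need not be nested, and their estimator corrects for this by additional conditional probabilities. They observed that nestedness breaks down if a field with short correlation length is evaluated on a coarse mesh. It was largely restored in their experiments when the coarse levels used fewer Karhunen–Loève (KL) modes. This suggests searching for still better coarse models, based for instance on local averages, optimised subspaces or sample-dependent refinement. One might hope to resolve the medium only on the last few levels, however small $P_F$ is.

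We show that this is impossible in the limit $\lambda\to0$ for the diffusion problem and the outflow problem of [20]. Let $X$ be the normalised log-response and $\xi$ a standardised weighted mean of the underlying Gaussian field. Our main result, Theorem 3.1, is an approximation

$$X\approx r\xi+\sqrt{1-r^2}\,N,\qquad 0<r<1,$$

in which the standard normal variable $N$ is independent of $\xi$ and of everything the coarse model has seen. It holds for every adaptive choice of $c\lambda^{-d}$ linear measurements, with $c$ small. It is accurate enough for events whose probability is any fixed power of $\lambda$. In this regime we deduce the best possible overlap of a coarse domain with the failure domain. In particular, an approximately nested hierarchy must resolve the medium on asymptotically at least $1-r^2$ times as many levels as subset simulation uses.

Subsequent work on multilevel rare event estimation has concentrated on algorithms and upper bounds. Sequential importance sampling avoids the need for nestedness [22], and discretisation errors of failure probabilities are bounded in [23]. In [8] nestedness is enforced by selective refinement under almost sure error bounds. For multilevel Monte Carlo, the difficulty with meshes coarser than $\lambda$ was observed in [5] and is mitigated by truncation or smoothing in [17, 13]. Low-dimensional biasing densities are constructed in [21, 18]. To our knowledge, no earlier bound covers all coarse models which fail to resolve the medium.

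The closest mathematical result is due to Fischer [9]. For uniformly elliptic media with finite range of dependence he proves joint normal approximation, with moderate deviations, for an effective coefficient and a fixed finite set of spatial statistics. Related central limit theorems are given in [11, 7], and for lognormal media in [6, 12]. Here the number of statistics is proportional to the number of correlation cells, they are chosen adaptively, and we optimise over all of them. We also prove that $r<1$ for every variance. The principle that an algorithm which reads little of its input sees little of the higher-order structure is familiar from Schramm and Steif [16]. Their argument concerns coordinate queries, whereas one linear measurement can involve the whole field. Our PDE estimates rest on the corrector bounds of Clozeau, Gloria and Qi [6].

Section 2 describes the problems and the class of coarse models. The main result is proved in §3. In §4 we derive the bounds on nestedness and cost, and in §5 we examine three particular coarse models. Conclusions follow in §6, and Appendix A contains the PDE estimates.

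## 2 Background

### 2.1 Problem setting

We measure lengths in units of $\lambda$, so that the unit cube becomes $D_n=(0,n)^d$ with $n=1/\lambda\ge1$. Let $Z$ be the continuous, centred Gaussian field on $\mathbb R^d$ with covariance

$$\Gamma(x)=\sigma^2\exp(-\|x\|_1).$$

The parameters $d$ and $\sigma>0$ are fixed, and all constants may depend on them. We study two system responses $Q$. Each comes with a weight $w$ on the unit cube.

**Example 1** (flow cell, [20, §6.2]). Let $d\ge2$, $a=e^Z$, $w=1$, and

$$Q=\min\Big\{n^{-d}\int_{D_n}a|\nabla u|^2:\ u\in H^1(D_n),\ u=x_1\text{ on the faces }x_1\in\{0,n\}\Big\}.$$

This is the outflow of the unit cell under a unit pressure drop, with no-flow conditions on the other faces.

**Example 2** (diffusion problem, [20, Example 2]). Let $d=1$, $w(x)=2(1-x)$, and

$$Q=n^{-1}\int_0^n w(x/n)e^{Z(x)}dx .$$

This equals $2u(1)$, where $-(au')'=1$, $u(0)=u'(1)=0$ and $a(x)=e^{-Z(nx)}$.

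Let $w_n=w(\cdot/n)$ on $D_n$ and $w_n=0$ elsewhere. We define

$$S=n^{-d/2}\int w_nZ,\qquad \xi=S/\mathbb V[S]^{1/2}.$$

The failure domain is $F=\{Q\ge q\}$, and $p=P_F=\mathbb P(F)$. Adding a constant $t$ to $Z$ on $D_n$ is a Cameron–Martin shift which multiplies $Q$ by $e^t$. Hence $Q$ has no atoms and every $p\in(0,1)$ occurs. We write $\bar\Phi$ for the standard normal tail function and $z_p=\bar\Phi^{-1}(p)$.

### 2.2 Multilevel estimator

Let $F_0$ be the whole sample space and let $F_1,\dots,F_L=F$ be intermediate domains, with consecutive intersections of positive probability. The estimator of [20] is based on the identity

$$P_F=\prod_{\ell=1}^L\frac{p_\ell}{\mathbb P(F_{\ell-1}|F_\ell)},\qquad p_\ell:=\mathbb P(F_\ell|F_{\ell-1}).\tag{2.1}$$

For nested domains the denominators equal one. The method is useful when none of the probabilities on the right is small.

### 2.3 Coarse models

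**Definition 2.1** A *scheme with $M$ measurements* observes $\mu_j(Z)=\int Z\,d\mu_j$ for $j=1,\dots,M$. Each $\mu_j$ is a finite signed measure on $\overline{D_n}$. It may depend measurably on the earlier observations and on a random seed independent of $Z$. The *record* consists of the seed and the observations. An event or random variable is *$M$-coarse* if it is a function of the record of such a scheme.

Point values, local averages and KL coefficients are all admissible. No restriction is placed on the processing of the record. For example, a finite element response is $M$-coarse if it uses at most $M$ quadrature nodes or at most $M$ KL modes.

## 3 What a coarse model can see

**Theorem 3.1** *In Examples 1 and 2 there are constants $\Sigma>0$ and $r\in(0,1)$, depending only on $d$ and $\sigma$, such that*

$$X=\Sigma^{-1}\lambda^{-d/2}(\log Q-\mathbb E\log Q)$$

*has the following property. For every $\delta>0$ there is $c>0$, and for every $s>0$ there is then $\lambda_0>0$, such that for $\lambda\le\lambda_0$ and every scheme with at most $c\lambda^{-d}$ measurements,*

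$$\mathbb P\big(|X-r\xi-\sqrt{1-r^2}\,N|>\delta t\big)\le e^{-t^2}+\lambda^s\qquad\text{for all }t\ge1.\tag{3.1}$$

*Here $N$ is a standard normal variable on an extension of the probability space, independent of the pair formed by $\xi$ and the record.*

The constant $r$ is given in (3.7). It is important that $c$ depends neither on $t$ nor on $s$.

### 3.1 Basic idea

We subtract the linear part $S$ from the scaled log-response and call the remainder $Y$. We then couple $Z$ with a field $Z'$ which is independent of the record and differs from $Z$ only in the measured directions. The derivative of $Y$ hardly changes under this displacement. Hence $Y(Z)-Y(Z')$ is nearly a function of the record. But $Y(Z)$ and $Y(Z')$ have the same, almost Gaussian, distribution, and this forces that function to be small.

### 3.2 Gaussian tools

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. We represent $Z=k*\theta$, where $\theta$ is white noise and

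$$k(x)=2^{d/2}\sigma e^{-\|x\|_1}I_{[0,\infty)^d}(x).$$

For a measure or density $\mu$ put $K\mu(y)=\int k(x-y)\,d\mu(x)$. Then $\mu(k*h)=\langle K\mu,h\rangle$ and $\operatorname{Cov}(\mu(Z),\mu'(Z))=\langle K\mu,K\mu'\rangle$. Up to a constant factor, $\prod_j(1+\partial_j)$ inverts convolution with $k$, and $\prod_j(1-\partial_j)$ inverts $K$.

Let $\Box_z=z+[0,1)^d$ and $[\varphi]=\sup_{z\in\mathbb Z^d}\int_{\Box_z}|\varphi|$. The exponential decay of $k$ gives

$$\|K\varphi\|_\infty\le C[\varphi],\qquad \|K\varphi\|^2\le C[\varphi]\,\|\varphi\|_{L^1}.\tag{3.2}$$

Let $G$ be a functional of $Z$ which is Lipschitz for the maximum norm on a bounded set. Its derivative $\mathcal DG\in L^2(\mathbb R^d)$ is defined by $\langle\mathcal DG,h\rangle=\frac{d}{dt}G(Z+t\,k*h)|_{t=0}$. We use the Gaussian Poincaré inequality and the covariance identity (see [15, 4]):

$$\mathbb E|G-\mathbb EG|^j\le C_j\,\mathbb E\|\mathcal DG\|^j\quad(j\ge2,\ C_2=1),\tag{3.3}$$

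$$\mathbb V[G]=\int_0^1\mathbb E\langle\mathcal DG(Z),\mathcal DG(Z_t)\rangle\,dt.\tag{3.4}$$

Here $Z_t=tZ+\sqrt{1-t^2}Z'$, and $Z'$ is an independent copy of $Z$.

**Lemma 3.2** *If $G$ is in addition continuously differentiable, then for $b>0$ and $t\ge1$,*

$$\mathbb P(|G-\mathbb EG|>7bt)\le e^{-t^2}+b^{-1}\mathbb E\big[\|\mathcal DG\|\,I_{\{\|\mathcal DG\|>b\}}\big].$$

*Proof.* We truncate the rotation argument of Maurey and Pisier [15]. Write $G(Z)-G(Z')$ as the integral over $\alpha\in[0,\pi/2]$ of the derivative of $G$ along $Z^\alpha=Z\sin\alpha+Z'\cos\alpha$. Given $Z^\alpha$, the integrand is centred normal with standard deviation $\|\mathcal DG(Z^\alpha)\|$. Split it according to whether this number is at most $b$, and average over $Z'$. By Jensen's inequality, $G-\mathbb EG=G_1+G_2$ with

$$\mathbb Ee^{uG_1}\le e^{\pi^2b^2u^2/8}\quad(u\in\mathbb R),\qquad \mathbb E|G_2|\le\tfrac\pi2\,\mathbb E\big[\|\mathcal DG\|I_{\{\|\mathcal DG\|>b\}}\big].$$

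Hence $\mathbb P(|G_1|>7bt/2)\le2e^{-49t^2/(2\pi^2)}\le e^{-t^2}$. Markov's inequality bounds the contribution of $G_2$. □

The following terms refer to $n\to\infty$. All bounds are understood to be uniform over schemes.

- A sequence is *negligible* if it is $O(n^{-s})$ for every $s$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
- We write $A\prec b_n$ if $(\mathbb E|A|^j)^{1/j}\le C_{j,\epsilon}n^\epsilon b_n$ for all $j\ge1$ and $\epsilon>0$. If $A\prec n^{-\alpha}$ with $\alpha>0$, then $|A|\le\eta$ w.o.p. for each fixed $\eta>0$.
- A variable $E$ is *$\delta$-small* if $\mathbb P(|E|>\delta t)\le e^{-t^2}+\epsilon_n$ for all $t\ge1$, with $\epsilon_n$ negligible. The sum of two $\delta$-small variables is $4\delta$-small.

### 3.3 The derivative of the response

The next proposition contains everything we need about the differential equations.

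**Proposition 3.3** *In Examples 1 and 2, $f=\log Q$ is a smooth functional on $C(\overline{D_n})$. There is a random density $\rho\ge0$ on $D_n$ with $\int\rho=n^d$ such that*

$$f'(Z)[v]=n^{-d}\int v\rho,\qquad |f''(Z)[v,v]|\le2n^{-d}\int v^2\rho .$$

*Moreover, there is a field $m\ge0$, a shift-covariant function of $Z$ which does not depend on $n$, such that:*

*(a) $\mathbb Em=1$, and $\int_{\Box_0}m$ has finite moments of all orders;*

*(b) $[\rho]+[w_nm]\prec1$ and $n^{-d}\int|\rho-w_nm|\prec n^{-1/2}$;*

*(c) $m$ is not almost surely equal to the constant $1$.*

*Proof.* See Appendix A. □

We define

$$Y=n^{d/2}(f-\mathbb Ef)-S,\qquad W=K(m-1).$$

The field $W$ is stationary, centred and square integrable. Let $W^{(j)}$ be the component of $W(0)$ in the $j$th Wiener chaos, and put

$$\tau^2=\|w\|_{L^2}^2\sum_{j\ge1}\frac{\mathbb E[(W^{(j)})^2]}{j+1}.$$

If $W(0)$ vanished almost surely, stationarity and inversion of $K$ would give $m\equiv1$. Hence $\tau>0$ by Proposition 3.3(c).

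**Lemma 3.4** *The remainder $Y$ has the following properties.*

*(a) $\|\mathcal DY\|\le2\sigma n^{d/2}$, $\|\mathcal DY\|\prec1$ and $\|\mathcal D^2Y\|_{\rm op}\prec n^{-d/2}$.*

*(b) $\mathbb V[Y]\to\tau^2$.*

*(c) For each $\eta>0$ there are a constant $B\ge1$, independent of $n$, and a centred $L^2(\mathbb R^d)$-valued functional $V$ such that $\|\mathcal DY-V\|\le\eta$ w.o.p. and*

$$\|V(Z+k*h)-V(Z)\|\le Bn^{-d/2}\|h\|\quad\text{for all }Z,h.\tag{3.5}$$

*(d) $Z$ can be coupled with a standard normal $N$ such that $Y-\tau N$ is $\eta$-small for every $\eta>0$.*

*Proof.* (a) We have $\mathcal DY=n^{-d/2}K(\rho-w_n)$. The first bound follows from $\|k\|=\sigma$ and the second from (3.2). By the Cauchy–Schwarz inequality, $(k*h)^2\le\|k\|_{L^1}\,k*h^2$. Therefore

$$|\mathcal D^2Y[h,h]|\le Cn^{-d/2}\int h^2K\rho\le Cn^{-d/2}[\rho]\,\|h\|^2 .$$

(b) We first show that

$$\mathbb E\|\mathcal DY-n^{-d/2}w_nW\|^2\to0.\tag{3.6}$$

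By (3.2) and Proposition 3.3(b), $n^{-d}\|K(\rho-w_nm)\|^2\prec n^{-1/2}$. Furthermore,

$$K(w_n(m-1))(y)-w_n(y)W(y)=\int k(x)\big(w_n(y+x)-w_n(y)\big)\big(m(y+x)-1\big)dx .$$

The $L^2(\mathbb P)$-norm of this expression is at most $C\sum_ze^{-\|z\|_1}\omega_z(y)$, where $\omega_z(y)=\sup_{x\in\Box_z}|w_n(y+x)-w_n(y)|$. The numbers $n^{-d/2}\|\omega_z\|$ are uniformly bounded and tend to zero for each $z$. Dominated convergence gives (3.6).

Now insert (3.6) into (3.4). By stationarity,

$$\mathbb V[Y]\to\|w\|_{L^2}^2\int_0^1\mathbb E[W(0;Z)W(0;Z_t)]\,dt.$$

The integrand equals $\sum_jt^j\,\mathbb E[(W^{(j)})^2]$, so the limit is $\tau^2$.

(c) Lipschitz functions of finitely many point values of $Z$ are dense in $L^2(\mathbb P)$. Choose such a function $\varphi$ so that

$$\widetilde W(y)=\varphi\big(Z(y+x_1),\dots,Z(y+x_J)\big)$$

is centred and $\|w\|_{L^2}^2\,\mathbb E|W(0)-\widetilde W(0)|^2\le\eta^2/4$. Put $V=n^{-d/2}w_n\widetilde W$. Young's inequality $\|k*h\|\le\|k\|_{L^1}\|h\|$ gives (3.5).

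By (3.6), $\limsup\mathbb E\|\mathcal DY-V\|\le\eta/2$. By (a) and (3.5), the derivative of the functional $\|\mathcal DY-V\|$ has norm $\prec n^{-d/2}$. The claim follows from (3.3).

(d) Let $\theta^{(t)}$ be a cylindrical Brownian motion with $\theta^{(1)}=\theta$, and let $\mathbb E_t$ denote conditional expectation given its history up to time $t$. The Clark–Ocone formula gives

$$Y=\int_0^1\langle g_t,d\theta^{(t)}\rangle,\qquad g_t=\mathbb E_t\mathcal DY.$$

The quadratic variation is $T=\int_0^1\|g_t\|^2dt$. As a functional of $\theta^{(t)}/\sqrt t$, the variable $\|g_t\|^2$ has a derivative of norm at most $2\,\mathbb E_t\|\mathcal DY\|\,\mathbb E_t\|\mathcal D^2Y\|_{\rm op}$. Hence $T-\mathbb ET\prec n^{-d/2}$ by (a) and (3.3). Since $\mathbb ET=\mathbb V[Y]\to\tau^2$, we have $|T-\tau^2|\le\eta^2/10$ w.o.p.

By the Dambis–Dubins–Schwarz theorem, $Y=\mathsf B(T)$ for a real Brownian motion $\mathsf B$. Put $N=\mathsf B(\tau^2)/\tau$. The probability that $|\mathsf B(u)-\mathsf B(\tau^2)|>\eta t$ for some $u\ge0$ with $|u-\tau^2|\le\eta^2/10$ is at most $4e^{-5t^2}$. For $t\ge1$ this is at most $e^{-t^2}$. □

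Since $\int\Gamma=2^d\sigma^2$, we have $\mathbb V[S]\to2^d\sigma^2\|w\|_{L^2}^2$. We set

$$\Sigma^2=2^d\sigma^2\|w\|_{L^2}^2+\tau^2,\qquad r^2=1-\tau^2/\Sigma^2\in(0,1).\tag{3.7}$$

### 3.4 Proof of Theorem 3.1

Fix a small $\eta>0$. Take $V$ and $B$ from Lemma 3.4(c) and set $c=\eta^2/(2B^2)$. In this proof the constants $C$ do not depend on $\eta$.

*Step 1: coupling.* We add $\xi$ as the first measurement and pad the scheme to exactly $M=\lceil cn^d\rceil+1$ measurements. For large $n$,

$$Bn^{-d/2}\sqrt M\le\eta.\tag{3.8}$$

We replace redundant measurements by new point evaluations and apply the Gram–Schmidt process. We may therefore assume that the vectors $v_j=K\mu_j$ are orthonormal. None of these changes loses information.

Let $\mathcal R$ be the new record, $y_j=\mu_j(Z)$, and $\Pi$ the orthogonal projection onto the span of $v_1,\dots,v_M$. Given the seed and $y_1,\dots,y_{j-1}$, the vector $v_j$ is fixed. Gaussian conditioning and induction on $j$ thus give two standard facts (cf. [19]). The $y_j$ are independent standard normal variables. Given $\mathcal R$, the noise $\theta$ is Gaussian with mean $\sum_jy_jv_j$ and covariance $I-\Pi$.

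We can therefore realise the field as

$$Z=Z'+k*h,\qquad h=\sum_{j=1}^M\big(y_j-\mu_j(Z')\big)v_j,\tag{3.9}$$

where $Z'$ is a copy of $Z$ independent of $\mathcal R$.

Given $\mathcal R$, the $\mu_j(Z')$ are independent standard normal variables. Hence $\|h\|^2/2$ is chi-squared with $M$ degrees of freedom, and $\|h\|\le2\sqrt M$ w.o.p. By (3.5) and (3.8),

$$\|V(Z)-V(Z')\|\le2\eta\quad\text{w.o.p.}\tag{3.10}$$

Since $V$ is centred, (3.3) gives

$$\mathbb E\big[\|\Pi V(Z')\|^2\,\big|\,\mathcal R\big]=\sum_j\mathbb V\big[\langle V(Z'),v_j\rangle\,\big|\,\mathcal R\big]\le MB^2n^{-d}\le\eta^2.$$

Gaussian concentration, with the Lipschitz constant (3.5), then yields

$$\|\Pi V(Z')\|\le2\eta\quad\text{w.o.p.}\tag{3.11}$$

*Step 2: the difference is nearly a function of the record.* For fixed $\mathcal R$, regard $G=Y(Z)-Y(Z')$ as a functional of $Z'$. By (3.9),

$$\mathcal DG=(I-\Pi)\mathcal DY(Z)-\mathcal DY(Z').$$

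Replacing $\mathcal DY$ by $V$ at both arguments changes this vector by at most $2\eta$ w.o.p. The result of the replacement is

$$(I-\Pi)\big(V(Z)-V(Z')\big)-\Pi V(Z').$$

Thus $\|\mathcal DG\|\le6\eta$ w.o.p. by (3.10) and (3.11), while always $\|\mathcal DG\|\le4\sigma n^{d/2}$. Apply Lemma 3.2 conditionally on $\mathcal R$ and take expectations. This shows that $G-b$ is $42\eta$-small, where $b=\mathbb E[G|\mathcal R]$.

*Step 3: this function is small.* Using independent additional randomness, couple normal variables $N$ to $Z'$ and $\widetilde N$ to $Z$ as in Lemma 3.4(d). Then $N$ is independent of $\mathcal R$. By Step 2,

$$\widetilde N=N+b/\tau+E,$$

where $E$ is $\gamma$-small with $\gamma=C\eta$. We may assume $\gamma\le1$. Since $b$ and $N$ are independent, for all $u,x>0$ we have

$$\mathbb P(b/\tau>2u)\,\bar\Phi(x)\le\bar\Phi(x+u)+\mathbb P(|E|>u).$$

For $t\ge1$ choose $u=2\sqrt\gamma\,t$ and $x=t/\sqrt\gamma$. We use the elementary bounds $\bar\Phi(x+u)\le e^{-xu}\bar\Phi(x)$ and $\bar\Phi(x)\ge e^{-2x^2}$, the latter for $x\ge1$. They give

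$$\mathbb P(b>4\tau\sqrt\gamma\,t)\le e^{-2t^2}+e^{2t^2/\gamma}\big(e^{-4t^2/\gamma}+\epsilon_n\big)\le2e^{-2t^2}+\epsilon_ne^{2t^2/\gamma},$$

with $\epsilon_n$ negligible. Fix any $s>0$. For $t^2\le s\log n$ the last term is negligible. For larger $t$, monotonicity bounds the probability by $2n^{-2s}$ plus a negligible term. The same argument applies to $-b$. Since $s$ is arbitrary and $4e^{-8t^2}\le e^{-t^2}$, the variable $b$ is $8\tau\sqrt\gamma$-small.

*Step 4: conclusion.* We have shown that

$$Y(Z)-\tau N=(G-b)+b+(Y(Z')-\tau N)$$

is $C\sqrt\eta$-small. Finally, $\Sigma X=\mathbb V[S]^{1/2}\xi+Y$, where $\mathbb V[S]^{1/2}\to r\Sigma$ and $\tau=\sqrt{1-r^2}\,\Sigma$. Choosing $\eta$ small in terms of $\delta$ gives (3.1). □

## 4 Nestedness and computational cost

Throughout this section we write $X_0=r\xi+\sqrt{1-r^2}N$, and $\mathcal R$ denotes the record together with $\xi$. The probability $\mathbb P(X_0\ge x|\mathcal R)$ is an increasing function of $\xi$ alone. Hence every event $A$ determined by $\mathcal R$ satisfies

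$$\mathbb P(A)\le\alpha\quad\Longrightarrow\quad\mathbb P(A\cap\{X_0\ge x\})\le\mathbb P(\xi\ge z_\alpha,\ X_0\ge x).\tag{4.1}$$

### 4.1 Fixed failure probability

**Proposition 4.1** *Fix $\alpha,p\in(0,1)$. Let $\lambda\to0$, with $M\ge1$ and $M\lambda^d\to0$. Then*

$$\sup\{\mathbb P(A|F):\ A\text{ is }M\text{-coarse},\ \mathbb P(A)\le\alpha\}\to\Psi(\alpha,p):=\mathbb P(\xi\ge z_\alpha\,|\,X_0\ge z_p)<1.$$

*The limit is attained by $A=\{\xi\ge z_\alpha\}$.*

*Proof.* Theorem 3.1 applies for every $\delta$, so $X-X_0\to0$ in probability, uniformly over schemes. The threshold for $X$ which defines $F$ therefore tends to $z_p$, and $\mathbb P(F\triangle\{X_0\ge z_p\})\to0$. Now use (4.1). We have $\Psi<1$ because $r<1$. □

### 4.2 Small failure probability

We write $x=p^{y\pm\epsilon}$ for $p^{y+\epsilon}\le x\le p^{y-\epsilon}$.

**Theorem 4.2** *Consider Example 1 or 2, and let $0<\epsilon<\min(r^2,1-r^2)$. There are $c,p_*>0$, and for every $s>0$ there is $\lambda_0>0$, such that the following holds whenever*

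$$\lambda\le\lambda_0,\qquad\lambda^s\le p\le p_*.\tag{4.2}$$

*Here "coarse" means $\lfloor c\lambda^{-d}\rfloor$-coarse.*

*(a) For $\kappa\in[0,1]$ and $g(\kappa)=(\sqrt\kappa-r)_+^2/(1-r^2)$,*

$$\sup\{\mathbb P(A|F):\ A\text{ coarse},\ \mathbb P(A)\le p^\kappa\}=p^{g(\kappa)\pm\epsilon}.$$

*(b) The best direct transition from a coarse domain to $F$ in (2.1) satisfies*

$$\sup_{A\text{ coarse}}\min\{\mathbb P(F|A),\mathbb P(A|F)\}=p^{\frac{1-r}{1+r}\pm\epsilon}.$$

*(c) Every coarse $A$ with $\mathbb P(A|F)\ge\epsilon$ has $\mathbb P(A)\ge p^{r^2+\epsilon}$. Conversely, the set $A=\{\xi\ge z\}$ with $\mathbb P(A)=p^{r^2-\epsilon}$ has $\mathbb P(A|F)\ge1-\epsilon$.*

*(d) Let $H$ range over the coarse variables with $H\ge0$, $\mathbb EH=1$ and $H>0$ on $F$. The relative second moment of importance sampling from $H\,d\mathbb P$ satisfies*

$$\inf_H\ p^{-2}\,\mathbb E[I_F/H]=p^{-\frac{2(1-r^2)}{2-r^2}\pm\epsilon}.$$

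*Proof.* Let $\beta=\sqrt{2\log(1/p)}$. Below, $o(1)$ denotes a quantity which is small when $\delta$ and $p$ are small, uniformly in all other parameters. At the end we fix $\delta$ and $p_*$ in terms of $\epsilon$.

Apply Theorem 3.1 with $t=2\beta$ and with $8s$ in place of $s$. The event $\mathcal E=\{|X-X_0|>2\delta\beta\}$ has probability at most $2p^8$. Write $F=\{X\ge x_F\}$ and $x_\pm=x_F\pm2\delta\beta$. Then

$$\{X_0\ge x_+\}\setminus\mathcal E\ \subset\ F\ \subset\ \{X_0\ge x_-\}\cup\mathcal E.\tag{4.3}$$

Taking probabilities shows that $x_\pm=(1+o(1))\beta$.

(a) Let $\alpha=p^\kappa$. The standard estimate for Gaussian quadrants gives $\mathbb P(\xi\ge z_\alpha,X_0\ge x_\pm)=p^{I+o(1)}$, where

$$I=\min_{x\ge1,\ y\ge\sqrt\kappa}\Big(x^2+\frac{(y-rx)^2}{1-r^2}\Big)=1+g(\kappa)<2.$$

The event $\mathcal E$ is therefore irrelevant. The upper bound follows from (4.1) and (4.3). The lower bound follows from (4.3) with $A=\{\xi\ge z_\alpha\}$.

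(b) If $\mathbb P(A)\le p$, use (a) with $g(1)=(1-r)/(1+r)$. If $\mathbb P(A)=p^\kappa$ with $\kappa<1$, then

$$\mathbb P(F|A)=p^{1-\kappa}\,\mathbb P(A|F)\le p^{1-\kappa+g(\kappa)+o(1)}.$$

The function $1-\kappa+g(\kappa)$ equals $1-\kappa$ for $\kappa\le r^2$ and $(1-r\sqrt\kappa)^2/(1-r^2)$ otherwise. It is decreasing, and hence at least $g(1)$. The set $\{\xi\ge z_p\}$ attains the bound.

(c) If $\mathbb P(A)<p^{r^2+\epsilon}$, the proof of (a) gives $\mathbb P(A|F)\le p^{g(r^2+\epsilon)+o(1)}<\epsilon$. For the converse let $\kappa=r^2-\epsilon$. The quadrant estimate with the constraint $y\le\sqrt\kappa$ gives

$$\mathbb P(A^c|F)\le p^{(r-\sqrt\kappa)^2/(1-r^2)+o(1)}+2p^7\le\epsilon.$$

(d) Let $P=\mathbb P(F|\mathcal R)$. By the Cauchy–Schwarz inequality, $\mathbb E[I_F/H]=\mathbb E[P/H]\ge(\mathbb E\sqrt P)^2$. Put

$$z=\frac{r\,x_+}{2-r^2},\qquad z'=\frac{2\sqrt{1-r^2}\,x_+}{2-r^2}.$$

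Then $rz+\sqrt{1-r^2}z'=x_+$ and $2z^2+z'^2=2x_+^2/(2-r^2)$.

By (4.3), $P\ge\bar\Phi(z')-\mathbb P(\mathcal E|\mathcal R)$ on $\{\xi\ge z\}$. Moreover, $\bar\Phi(z)\bar\Phi(z')\ge p^{2+o(1)}\ge8p^8$. Markov's inequality thus shows that $P\ge\bar\Phi(z')/2$ on an event of probability at least $\bar\Phi(z)/2$. Hence

$$\mathbb E[I_F/H]\ge\tfrac18\bar\Phi(z)^2\bar\Phi(z')=p^{2/(2-r^2)+o(1)}.$$

Conversely, for $H=\frac12(1+e^{z\xi-z^2/2})$ we obtain from (4.3)

$$\mathbb E[I_F/H]\le2e^{z^2}\bar\Phi(x_-+rz)+4p^8=p^{2/(2-r^2)+o(1)}.\qquad\square$$

Part (d) covers every biasing density which changes the prior only on a subspace spanned by at most $c\lambda^{-d}$ measurements. This is the form of the densities in [21, 18], and the bound holds however the subspace is selected.

### 4.3 Computational cost

We call level $\ell$ *resolved* if $F_\ell$ is not coarse in the sense of Theorem 4.2. We treat all other levels as free of charge and make two assumptions.

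**A1.** The domains are approximately nested, in the sense that $\mathbb P(F_\ell|F)\ge\epsilon$ for all $\ell$.

**A2.** Each $p_\ell$ in (2.1) is estimated from $N_\ell$ independent samples of $\mathbb P(\cdot|F_{\ell-1})$. Different levels use independent samples, and the denominators are known exactly.

Every nested hierarchy satisfies A1. Assumption A2 describes an idealised estimator with perfectly mixing Markov chains. Let $c_*=\min_{t>0}(e^t-1)/t^2\approx1.544$, and let $t_*$ be the minimiser.

**Corollary 4.3** *In the setting of Theorem 4.2, assume (4.2) and A1.*

*(a) If all $p_\ell\ge p_0$, the number of resolved levels is at least $(1-r^2-\epsilon)\log p/\log p_0$.*

*(b) If A2 holds and the coefficient of variation of the estimator is at most $\mathrm{tol}$, then*

$$\sum_{\ell\text{ resolved}}N_\ell\ \ge\ c_*(1-r^2-\epsilon)^2\,\frac{\log^2(1/p)}{\mathrm{tol}^2}.$$

*Proof.* Let $F_j$, $j\ge0$, be the last coarse domain. By Theorem 4.2(c), $\mathbb P(F_j)\ge p^{r^2+\epsilon}$. The denominators in (2.1) are at most one, so

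$$\prod_{\ell>j}p_\ell\le p/\mathbb P(F_j)\le p^{1-r^2-\epsilon}.$$

This proves (a). Under A2 the squared coefficient of variation is

$$\prod_\ell\Big(1+\frac{p_\ell^{-1}-1}{N_\ell}\Big)-1\ \ge\ \sum_{\ell>j}\frac{p_\ell^{-1}-1}{N_\ell}.\tag{4.4}$$

The Cauchy–Schwarz inequality now gives

$$\mathrm{tol}^2\sum_{\ell>j}N_\ell\ge\Big(\sum_{\ell>j}\sqrt{p_\ell^{-1}-1}\Big)^2\ge c_*\Big(\sum_{\ell>j}\log\frac1{p_\ell}\Big)^2.\qquad\square$$

Both bounds are asymptotically attained. Take the half-space $A$ from Theorem 4.2(c) and reach it through nested half-spaces in $\xi$. Continue with domains $A\cap\{Q\ge q_\ell\}$ of conditional probability $p_0$ until $A\cap F$ is reached, and finish with $F$. This hierarchy satisfies A1. Since $\mathbb P(F|A)\ge(1-\epsilon)p^{1-r^2+\epsilon}$, it has at most

$$(1-r^2+\epsilon)\log p/\log p_0+O(1)$$

resolved levels. Now choose $p_0=e^{-t_*}$, equal sample sizes on the resolved levels, and much larger ones on the free levels. By (4.4), the bound in (b) is attained up to a factor which tends to one as $\epsilon$, $p$ and $\mathrm{tol}$ tend to zero.

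The same calculation gives the known optimum $c_*\log^2(1/p)/\mathrm{tol}^2$ for single-level subset simulation under A2 (cf. [24]). Thus, under A1 and A2, *the best asymptotic reduction in the number of resolved samples is exactly the factor $(1-r^2)^{-2}$.*

**Remark 4.4** Theorem 4.2 also restricts selective refinement, where the number of measurements depends on the sample. The samples accepted into $F_\ell$ within $c\lambda^{-d}$ measurements form a coarse subset of $F_\ell$. If $\mathbb P(F_\ell)<p^{r^2+\epsilon}$, this subset contains less than a fraction $\epsilon$ of $F$. On the other hand, our results do not limit the savings between different resolved meshes.

### 4.4 The constant in one dimension

In Example 2 we have $m=e^{Z-\sigma^2/2}$ (see Appendix A). Hence $\mathbb E[W(0;Z)W(0;Z_t)]=\int\Gamma\,(e^{t\Gamma}-1)$. Integration over $t$ and (3.7) give

$$r^{-2}=\frac{\int(e^\Gamma-1)}{\int\Gamma}=\sum_{j\ge1}\frac{\sigma^{2j-2}}{j\cdot j!}.\tag{4.5}$$

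| $\sigma^2$ | $r^2$ | $\frac{1-r}{1+r}$ | $\frac{2(1-r^2)}{2-r^2}$ | $(1-r^2)^{-2}$ |
|---|---|---|---|---|
| $\log1.01$ | 0.9975 | 0.0006 | 0.005 | $1.6\times10^5$ |
| 1 | 0.759 | 0.069 | 0.39 | 17.2 |
| 4 | 0.226 | 0.355 | 0.87 | 1.67 |

The first row has the variance used in [20, Example 2]. There $r$ is very close to one, which is consistent with the near nestedness reported in that work. By (4.5), $r\to0$ as $\sigma\to\infty$, so the possible gain disappears for strongly heterogeneous media.

## 5 Choice of the stochastic inputs

We now compare the two kinds of coarse level used in [20]. We also show that the order $\lambda^{-d}$ in Theorem 3.1 cannot be increased.

**Proposition 5.1** *Fix $\alpha,p\in(0,1)$.*

*(a) Let $A$ depend only on the values of $Z$ at $M$ deterministic nodes. If $\lambda\to0$ and $M\lambda^d\to0$, then $\mathbb P(A|F)-\mathbb P(A)\to0$.*

*(b) In Example 1, let $Q_{h,M}$ be the outflow computed from the $M$ leading KL modes, with conforming linear finite elements on any mesh and exact integration. Let $A$ be the event that $Q_{h,M}$ exceeds its $(1-\alpha)$-quantile. Then*

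$$\lim_{M\to\infty}\limsup_{\lambda\to0}|\mathbb P(A|F)-\Psi(\alpha,p)|=0.$$

*(c) If $\lambda\to0$ and $M\lambda^d\to\infty$, there are $M$-coarse events $A$ with $\mathbb P(A\triangle F)\to0$.*

*Proof.* (a) Let $\Pi$ be the projection associated with the nodes. Choose a smooth cut-off $\chi$ which equals one at the nodes, has uniformly bounded derivatives up to order $d$, and has support of volume at most $CM$. Define $v$ by $k*v=\chi\cdot(\Gamma*w_n)$.

The derivatives of $\Gamma$ of order at most one in each variable are integrable. The inversion formula in §3.2 therefore gives $\|v\|^2\le CM$. The functions $k*v$ and $k*Kw_n=\Gamma*w_n$ agree at the nodes, so $\Pi v=\Pi Kw_n$. Hence the conditional expectation of $S$ given the nodal values has variance

$$n^{-d}\|\Pi Kw_n\|^2\le CMn^{-d}\to0.$$

The rest of $S$ is independent of the nodal values. By Theorem 3.1, $X$ differs from a variable independent of these values by a term which tends to zero in probability. Since $X$ is asymptotically standard normal, the claim follows.

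(b) We work on the unit cube. The KL eigenfunctions are products of one-dimensional sines and cosines with frequencies $\omega_j\in((j-1)\pi,j\pi)$. The eigenvalues are $\sigma^2\prod_i2\lambda/(1+\lambda^2\omega_{j_i}^2)$; see [10]. The normalised one-dimensional factors are uniformly bounded and have integrals $O(1/j)$. In particular, for fixed $M$ the truncated field satisfies $\mathbb E\|Z_M\|_\infty^2=O(\lambda^d)$.

The Cauchy–Schwarz inequality and the competitor $u=x_1$ give

$$\Big(\int e^{-Z_M}\Big)^{-1}\le Q_{h,M}\le\int e^{Z_M}.$$

By Hoeffding's lemma, $|\log Q_{h,M}-\int Z_M|\le\|Z_M\|_\infty^2/2$.

Fix $J$. A mode which precedes some mode with all indices at most $J$ has $\omega_{j_i}^2\le(1+\pi^2J^2)^d$ for every $i$, uniformly in $\lambda\le1$. For $M\ge M(J)$, each omitted mode therefore has an index greater than $J$. This gives $\mathbb V[\int(Z-Z_M)]\le C\lambda^d/J$. Hence $\lambda^{-d/2}\log Q_{h,M}-S\to0$ in probability in the iterated limit. The claim follows from Proposition 4.1.

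(c) Observe $Z$ on a grid in $\overline{D_n}$ with spacing $\eta\le1$. This takes at most $(n/\eta+2)^d$ measurements. Let $\hat\rho$ be obtained by moving the mass of $\rho$ to the nearest nodes, so that $K\hat\rho$ lies in the range of $\Pi$. Since $\log\Gamma$ is Lipschitz,

$$\|K\rho-K\hat\rho\|^2\le C\eta\iint\Gamma(x-y)\rho(x)\rho(y)\,dx\,dy=C\eta\|K\rho\|^2.$$

Let $\widehat X$ be the conditional expectation of $X$ given the grid values. The conditional form of (3.3), together with (3.6), gives

$$\mathbb E|X-\widehat X|^2\le\mathbb E\|(I-\Pi)\mathcal DX\|^2\le C\eta\,\mathbb E\|\mathcal DX\|^2\le C\eta.$$

Let $\eta\to0$ and take $A=\{\widehat X\ge z_p\}$. □

Parts (a) and (b) give a rigorous counterpart to the aliasing discussion in [20, §5.1]. Evaluating the full field at few nodes is asymptotically uninformative. For the flow cell and fixed probabilities, truncating the expansion is asymptotically optimal among all models with $o(\lambda^{-d})$ measurements.

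## 6 Conclusions

For two lognormal model problems with short correlation length, coarse models can account for the fraction $r^2<1$ of $\log(1/P_F)$ and no more. One spatial mean achieves this fraction. Adaptive measurements do not improve it as long as their number is a vanishing fraction of the number of correlation cells.

The results are asymptotic in $\lambda$, they require $P_F$ to be at least a power of $\lambda$, and the constants $c$ and $\lambda_0$ are not explicit. Corollary 4.3 concerns estimators of the form (2.1) under the stated assumptions, not all algorithms. We have evaluated $r$ only for $d=1$. Its size for $d\ge2$, and the corresponding question for breakthrough times, are left open.

## A Proof of Proposition 3.3

### A.1 The diffusion problem

In Example 2 put $\rho=w_ne^Z/Q$ and $m=e^{Z-\sigma^2/2}$. The derivative formulae and properties (a) and (c) are immediate.

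The maximum of $|Z|$ on a unit cube has Gaussian tails. A union bound gives $\max_{D_n}e^{|Z|}\prec1$, and hence $[\rho]+[w_nm]\prec1$. Let $G=n^{-1}\int w_nm$. Then $\rho=w_nm/G$, and so $n^{-1}\int|\rho-w_nm|=|1-G|$. We have $\mathbb EG=1$, and $\|\mathcal DG\|=n^{-1}\|K(w_nm)\|\prec n^{-1/2}$ by (3.2). Thus (3.3) completes the proof of (b).

### A.2 The flow cell

Let $u$ be the minimiser in Example 1 and put $\rho=a|\nabla u|^2/Q$. The solution depends smoothly on $Z$. Let $\dot u$ be its derivative in the direction $v$. Then

$$n^dQ'[v]=\int va|\nabla u|^2,\qquad n^dQ''[v,v]=\int v^2a|\nabla u|^2-2\int a|\nabla\dot u|^2 .$$

The differentiated equation gives $\int a|\nabla\dot u|^2=-\int va\nabla u\cdot\nabla\dot u$, so that $\int a|\nabla\dot u|^2\le\int v^2a|\nabla u|^2$. Hence $|Q''[v,v]|/Q$ is at most $n^{-d}\int v^2\rho$. By Jensen's inequality the same holds for $(Q'[v]/Q)^2$. This proves the derivative formulae.

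We use the following result [6, Lemma 1.6 and Theorem 1.8]. It holds for $a=e^Z$ whenever the covariance is integrable and Hölder continuous at zero.

*There are scalar fields $\phi_i$ and skew-symmetric matrix fields $\psi_i$, $i=1,\dots,d$, with uniquely determined stationary gradients, and a constant positive definite matrix $\bar a$, such that*

$$\nabla\cdot a(e_i+\nabla\phi_i)=0,\qquad a(e_i+\nabla\phi_i)=\bar ae_i+\nabla\cdot\psi_i\quad\text{in }\mathbb R^d.\tag{A.1}$$

*If the fields are normalised to have mean zero on the unit ball, then for every $j\ge1$ and $x\in\mathbb R^d$,*

$$\big(\mathbb E\|(\phi,\psi)\|_{L^2(B_1(x))}^j\big)^{1/j}\le C_j\log^{1/2}(2+|x|).$$

The law of $Z$ is invariant under the symmetries of the cube, so $\bar a$ is a scalar. We define

$$m=a|e_1+\nabla\phi_1|^2/\bar a .$$

Let $\Lambda$ be the supremum of $2$, $a(x)$, $1/a(x)$ and $\|(\phi,\psi)\|_{L^2(B_1(x))}$ over all $x$ within distance three of $D_n$. A union bound gives $\Lambda\prec1$. We write $A\lesssim A'$ for $A\le C\Lambda^CA'$ with deterministic $C$.

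Caccioppoli's inequality for $x_i+\phi_i$ gives $\|\nabla\phi_i\|_{L^2(B_1(x))}\lesssim1$ for $x\in D_n$. Thus $[w_nm]\lesssim1$. The case $n=1$ gives the moment bound in (a).

*Step 1: comparison of the energy densities.* Let $\chi$ be a Lipschitz cut-off with compact support in $D_n$ and $|\nabla\chi|\le2$, equal to one outside the boundary layer of width one. Put

$$\tilde u=x_1+\chi\phi_1,\qquad J=\bar ae_1+\nabla\cdot(\chi\psi_1).$$

By skew-symmetry, $\nabla\cdot(\chi\psi_1)$ is orthogonal to all gradients. Hence both $J$ and $a\nabla u$ are orthogonal to $\nabla(u-\tilde u)$, and

$$\int_{D_n}a|\nabla(u-\tilde u)|^2=\int_{D_n}(J-a\nabla\tilde u)\cdot\nabla(u-\tilde u).$$

By (A.1), $J-a\nabla\tilde u$ vanishes outside the layer, which is covered by $Cn^{d-1}$ unit balls. Therefore

$$\int_{D_n}|\nabla u-e_1-\nabla\phi_1|^2+\int_{D_n}|a\nabla u-J|^2\lesssim n^{d-1}.$$

Since $\int_{D_n}J\cdot\nabla u=\bar an^d$, it follows that $|Q-\bar a|\lesssim n^{-1/2}$. Together with $Q\ge1/\Lambda$ and the Cauchy–Schwarz inequality, this yields

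$$n^{-d}\int_{D_n}|\rho-m|\lesssim n^{-1/2}.$$

This is the second estimate in (b). Taking expectations and letting $n\to\infty$ gives $\mathbb Em=1$.

*Step 2: the local energy bound.* To complete (b) we show that $[\rho]\lesssim1$. This is a large-scale Lipschitz estimate in the tradition of [3, 2]. A short argument suffices because powers of $\Lambda$ may be lost.

By (A.1), $(a-\bar a)e_i=-a\nabla\phi_i+\nabla\cdot\psi_i$. Let $\zeta$ be Lipschitz with compact support in $D_n$. Testing the equation for $u$ with $\zeta\phi_i$ and using skew-symmetry, we obtain

$$\Big|\int\zeta(a-\bar a)\partial_iu\Big|\le\int\big(a|\phi_i|+|\psi_i|\big)|\nabla u|\,|\nabla\zeta|.\tag{A.2}$$

In this step we extend $a|_{D_n}$ to $\mathbb R^d$ by even reflections. We extend $u-x_1$ oddly across the Dirichlet faces and evenly across the others. Then $\nabla\cdot a\nabla u=0$ in $\mathbb R^d$, and $\nabla u$ is periodic. Define

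$$G_R=\sup_x\Big(|B_R|^{-1}\int_{B_R(x)}|\nabla u|^2\Big)^{1/2}<\infty.$$

For $t\ge1$ we have $G_{tR}\le CG_R$ and $G_R\le t^{d/2}G_{tR}$. Also $G_R\lesssim1$ for $R\ge n$, since $Q\le\Lambda$.

Let $1\le R\le n$, and let $\zeta$ be supported in a ball of radius $2R$, with $|\zeta|+R|\nabla\zeta|\le CR^{-d}$. The ball meets a bounded number of reflected copies of $D_n$. In each copy, apply (A.2) to $\chi\zeta$ and estimate the contribution of $(1-\chi)\zeta$ directly. Within the ball, the boundary layers are covered by $CR^{d-1}$ unit balls. The Cauchy–Schwarz inequality gives

$$\Big|\int_{\mathbb R^d}\zeta(a-\bar a)\partial_iu\Big|\lesssim R^{-1/2}G_R.\tag{A.3}$$

Let $\varphi_R=R^{-d}\varphi_1(\cdot/R)$ be a smooth radial mollifier supported in $B_R$. By Newton's theorem, $\varphi_R-\varphi_{2R}=\Delta\Theta_R$, where $\Theta_R=R^{2-d}\Theta_1(\cdot/R)$ is smooth and supported in $\overline{B_{2R}}$. Integration by parts and the equation for $u$ give

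$$(\varphi_R-\varphi_{2R})*\partial_ju(x)=\int\nabla\partial_j\Theta_R(\cdot-x)\cdot\nabla u=-\frac1{\bar a}\int\nabla\partial_j\Theta_R(\cdot-x)\cdot(a-\bar a)\nabla u.$$

We bound this by (A.3) and sum over the scales $R,2R,4R,\dots$ up to $n$. For all $R\ge1$ we find

$$\|\nabla(\varphi_R*u)\|_\infty\lesssim1+R^{-1/2}G_R.$$

Now apply Caccioppoli's inequality on $B_{2tR}(x)$, $t\ge1$, to $u-(\varphi_R*u)(x)$. Since

$$\|u-\varphi_R*u\|_{L^2(B_{2tR}(x))}\le R\|\nabla u\|_{L^2(B_{3tR}(x))},$$

we obtain, with some $A=C\Lambda^C\ge1$ independent of $t$ and $R$,

$$G_{tR}\le A\Big(1+\big(t^{d/2}R^{-1/2}+t^{-1}\big)G_{tR}\Big).$$

Choose $t=4A$ and $R=16A^2t^d$. Then $G_{tR}\le2A$, and so $G_1\le2A(tR)^{d/2}\lesssim1$. This gives $[\rho]\lesssim1$.

*Step 3: the energy density is not constant.* Suppose that $m\equiv1$ almost surely. Then $U=x_1+\phi_1$ satisfies $|\nabla U|^2=\bar a/a$ almost everywhere. Since $a$ is continuous, the restriction of $U$ to the sphere $\partial B_1$ is Lipschitz with constant

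$$\tfrac\pi2\big(\bar a/\min_{\partial B_1}a\big)^{1/2}.$$

Extend this restriction to $B_1$ with the same Lipschitz constant. By (A.1), $U$ minimises the energy among functions with its boundary values. Comparison with the extension gives, almost surely,

$$\bar a\,|B_1|=\int_{B_1}a|\nabla U|^2\le\frac{\pi^2}{4}\,\frac{\bar a}{\min_{\partial B_1}a}\int_{B_1}a.$$

This inequality fails on a non-empty open set of fields in $C(\overline{B_1})$. An example is a field which vanishes on the sphere and is very negative outside a thin shell. Every smooth compactly supported function has the form $k*h$ with $h\in L^2$, so the law of $Z$ has full support in $C(\overline{B_1})$. The open set therefore has positive probability. This contradiction proves (c). □

## References

[1] S.-K. Au and J. L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Prob. Eng. Mech.*, 16:263–277, 2001.

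[2] S. N. Armstrong and C. K. Smart. Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.*, 49:423–481, 2016.

[3] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40:803–847, 1987.

[4] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143:1–40, 2009.

[5] K. A. Cliffe, M. B. Giles, R. Scheichl, and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Comput. Visual. Sci.*, 14:3–15, 2011.

[6] N. Clozeau, A. Gloria, and S. Qi. Quantitative homogenization for log-normal coefficients. arXiv:2403.00168.

[7] M. Duerinckx, J. Fischer, and A. Gloria. Scaling limit of the homogenization commutator for Gaussian coefficient fields. arXiv:1910.04088.

[8] D. Elfverson, R. Scheichl, S. Weissmann, and F. A. DiazDelaO. Adaptive multilevel subset simulation with selective refinement. arXiv:2208.05392.

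[9] J. Fischer. The choice of representative volumes in the approximation of effective properties of random materials. arXiv:1807.00834.

[10] R. Ghanem and P. Spanos. *Stochastic Finite Elements: A Spectral Approach.* Springer, 1991.

[11] A. Gloria and J. Nolen. A quantitative central limit theorem for the effective conductance on the discrete torus. arXiv:1410.5734.

[12] A. Gloria and S. Qi. Quantitative homogenization for log-normal coefficients via Malliavin calculus: the one-dimensional case. arXiv:2402.19182.

[13] A. Istratuca and A. Teckentrup. Smoothed circulant embedding with applications to multilevel Monte Carlo methods for PDEs with random coefficients. arXiv:2306.13493.

[14] D. Nualart. *The Malliavin Calculus and Related Topics.* Springer, 2nd edition, 2006. (Background for the chaos expansion and the Clark–Ocone formula in §3.)

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

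[16] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171:619–672, 2010.

[17] A. L. Teckentrup, R. Scheichl, M. B. Giles, and E. Ullmann. Further analysis of multilevel Monte Carlo methods for elliptic PDEs with random coefficients. *Numer. Math.*, 125:569–600, 2013.

[18] S. Tong and G. Stadler. Large deviation theory-based adaptive importance sampling for rare events in high dimensions. arXiv:2209.06278.

[19] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[20] E. Ullmann and I. Papaioannou. Multilevel estimation of rare events. Hamburger Beiträge zur Angewandten Mathematik 2014-24, 2014.

[21] F. Uribe, I. Papaioannou, Y. M. Marzouk, and D. Straub. Cross-entropy-based importance sampling with failure-informed dimension reduction for rare event simulation. arXiv:2006.05496.

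[22] F. Wagner, J. Latz, I. Papaioannou, and E. Ullmann. Multilevel sequential importance sampling for rare event estimation. arXiv:1909.07680.

[23] F. Wagner, J. Latz, I. Papaioannou, and E. Ullmann. Error analysis for probabilities of rare events with approximate models. arXiv:2008.06368.

[24] K. M. Zuev, J. L. Beck, S.-K. Au, and L. S. Katafygiotis. Bayesian post-processor and other enhancements of subset simulation for estimating failure probabilities in high dimensions. *Computers and Structures*, 92–93:283–296, 2012.
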